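\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\h}{\overline h}
\newcommand{\Lip}{{\mathrm{Lip}_c^{\h}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lla}{\langle\langle}
\newcommand{\rra}{\rangle\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Linear programming duality for transport with arbitrary capacity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levin's duality for capacity constrained transport is extended to all measurable capacities with values in $[0,\infty]$, all measurable costs and any finite number of marginals. The only hypothesis is that the primal and the dual problem each have a competitor of finite value. For two marginals the primal competitor may have infinite cost, whereas for three it may not. The proof replaces compactness by an exact repair of the marginals of almost feasible plans.
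\end{abstract}

\section{Introduction}

In capacity constrained optimal transport one looks for the cheapest joint density $h$ that has prescribed marginals and lies below a given function $\h$, see \cite{KM15}. This is a linear program. In finite dimensions, a linear program and its dual have the same value whenever both are feasible. We show that the same is true of capacity constrained transport, with no further assumption on the data.

\medskip

Let $N\ge2$ and let $(X_i,dx_i)$, $1\le i\le N$, be $\sigma$-finite measure spaces, for instance Euclidean spaces with Lebesgue measure. Their product is $(X,dx)$. Integrals over one factor are written $\la\,\cdot\,\ra$ and integrals over $X$ are written $\lla\,\cdot\,\rra$, with the convention $0\cdot\infty=0$. We fix probability densities $f_i$ on $X_i$ and measurable functions
\[
\h:X\to[0,\infty],\qquad c:X\to\R .
\]
A route of infinite cost is modelled by setting $\h=0$ on it. A \emph{plan} is a measurable function $0\le h\le\h$ with marginals $f_1,\dots,f_N$. The set of plans is denoted by $\Gamma$, and the cost of a plan is $I_c(h):=\lla ch\rra$.

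The dual problem is to maximize
\[
J(u,w):=-\sum_{i=1}^N\la u_if_i\ra+\lla w\h\rra
\]
over the set $\Lip$ of real-valued functions $u_i\in L^1(f_i\,dx_i)$ and $w\in L^1(\h\,dx)$ such that
\[
u_1(x_1)+\dots+u_N(x_N)-w(x)+c(x)\ge0\quad\mbox{and}\quad w(x)\le0 .
\]
If $\Lip\neq\emptyset$, then $c_-h$ is integrable for every plan $h$, so $I_c(h)\in(-\infty,\infty]$ is well defined.

\medskip

Duality for this problem is attributed to Levin, see \cite[Theorem 4.6.14]{RR}. Korman, McCann and Seis \cite{KMS} proved it by penalization for two Euclidean factors, a bounded and compactly supported capacity, and a locally integrable cost. In \cite{KMSb} they also obtained dual optimizers under positivity, continuity and Slater-type assumptions. Pennanen and Perkki\"o \cite{PP} treat several marginals on Polish spaces, in a setting where both optima are attained. Lov\'asz \cite{Lo} develops the corresponding theory of flows whose capacities are finite measures. All versions known to us assume enough integrability of the capacity to produce a primal minimizer by compactness.

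For a general capacity, minimizing sequences may concentrate on null sets. Their limits are then inadmissible, and a merely measurable cost does not pass to the limit. In unconstrained transport, concentration of this kind does create duality gaps. Kellerer \cite{Ke} proved duality for nonnegative lower semicontinuous costs and for bounded Borel costs. Beiglb\"ock and Schachermayer \cite{BS} proved it for two marginals and nonnegative Borel costs that are almost everywhere finite and admit a coupling of finite cost. It can fail once a set of routes of positive measure is forbidden \cite[Example 4.1]{BS}. Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS} showed that in general the dual value is that of a relaxed problem, in which a vanishing fraction of the mass may be left behind.

\medskip

Our main result says that for densities no relaxation is needed.

\begin{theorem}[Duality for arbitrary capacities]\label{T1}
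Let $\Lip\ne\emptyset$, and assume one of the following:
\begin{itemize}
\item[(i)] some plan has finite cost;
\item[(ii)] $N=2$ and $\Gamma\ne\emptyset$.
\end{itemize}
Then
\[
\inf_{h\in\Gamma}I_c(h)\;=\;\sup_{(u,w)\in\Lip}J(u,w),
\]
where in case (ii) the common value may be $+\infty$. If $\lla c_-\h\rra<\infty$, the supremum may be restricted to bounded $u_1,\dots,u_N$.
\end{theorem}

Under the hypotheses of \cite[Theorem 1]{KMS} we have $(0,-c_-)\in\Lip$, so the duality proved there is a special case. Examples will show that neither $\Gamma\ne\emptyset$ nor $\Lip\ne\emptyset$ can be omitted, that (ii) does not extend to $N=3$, and that no singular part may be added to the capacity in general. The infimum need not be attained, and we make no claim about attainment of the supremum.

Taking $f_i=1$ and a capacity with values in $\{0,\infty\}$ gives a form of Kantorovich's duality in which the set of forbidden routes is arbitrary.

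\begin{cor}
Let $\mu$ be the product of arbitrary probability measures $\mu_1,\dots,\mu_N$, and let $c:X\to[0,\infty]$ be measurable. If some coupling $\pi\ll\mu$ of $\mu_1,\dots,\mu_N$ has finite cost, then the infimum of $\int c\,d\pi$ over all couplings $\pi\ll\mu$ equals
\[
\sup\Big\{\sum_i\int\varphi_i\,d\mu_i:\ \varphi_i\in L^\infty(\mu_i),\ \sum_i\varphi_i(x_i)\le c(x)\ \mbox{for $\mu$-a.e. }x\Big\}.
\]
\end{cor}

For two marginals and integrable costs, a duality with this almost everywhere constraint is derived from entropic regularization in \cite{EOT}.

\medskip

Section \ref{S2} explains the idea of the proof on a model problem and gives the counterexamples. Section \ref{S3} proves Theorem \ref{T1}.

\section{A model problem and counterexamples}\label{S2}

Throughout this section $X_i=(0,1)$ and $f_i=1$. Suppose the functions $0\le p_n\le\h$ have marginals that are at most $1$ and tend to $1$ in $L^1$. Integrating the dual constraint against $p_n$ and using dominated convergence gives
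\begin{equation}\label{sub}
J(u,w)\le\liminf_{n\to\infty}I_c(p_n)\quad\mbox{for all }(u,w)\in\Lip .
\end{equation}

Our model problem has $N=2$, a parameter $\theta\in\{0,1\}$, and
\[
\h=\frac2{y-x},\quad c=0\quad\mbox{for }y>x,\qquad\qquad \h=\theta,\quad c=1\quad\mbox{for }y\le x .
\]
Divide $(0,1)$ into consecutive intervals $T_1,\dots,T_n$ of equal length. Let $p_n=n$ on the squares $T_j\times T_{j+1}$ and $p_n=0$ elsewhere. Then $p_n\le\h$ and $I_c(p_n)=0$. By \eqref{sub}, and because $(0,0)\in\Lip$, the dual value is $0$. On the other hand, every plan satisfies $\lla(y-x)h\rra=0$, so no plan is concentrated on $\{y>x\}$.

For $\theta=1$ the constant $1$ is a plan. Theorem \ref{T1} then asserts that the infimum is $0$, and it is not attained. The functions $p_n$ concentrate on the diagonal, so their limit is of no use. Nor can they be completed directly: the missing mass is $1/n$, while $T_n\times T_1$ has capacity $1/n^2$. The difficulty is that the error in the marginals is small in $L^1$ but not in $L^\infty$.

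The remedy is to multiply $p_n$ on $T_j\times T_{j+1}$ by $\min\{1,j/L,(n-j)/L\}$, where $1\ll L\ll n$. More mass is now missing, of order $L/n$, but the two missing marginals agree up to a \emph{uniform} error $1/L$. Up to this error they are the marginals of a measure on the diagonal, which can be approximated in turn on a finer scale. Infinitely many repetitions leave only a uniformly small error, and a small multiple of one true plan provides enough room to correct it. This is the scheme of Section \ref{S3}.

\begin{example}[No plan]
For $\theta=0$ we have $\Gamma=\emptyset$. The infimum is $+\infty$ and the supremum is $0$.
\end{example}

\begin{example}[A singular part in the capacity]
Let $\theta=0$ and add the uniform probability measure on the diagonal to the measure $\h\,dxdy$, in both problems. The diagonal measure is then the only admissible coupling, and it costs $1$. The dual value remains $0$, by the argument for \eqref{sub}. This is a variant of \cite[Example 4.1]{BS}.
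\end{example}

\begin{example}[No dual competitor]
Let $\h=2$ on $(0,\frac12)^2\cup(\frac12,1)^2$, let $\h=\infty$ on $S=(0,\frac12)\times(\frac12,1)$, and let $\h=0$ elsewhere. Put $c=-|y-x-\frac12|^{-1}$ a.e.\ on $S$ and $c=0$ off $S$. The only plan vanishes on $S$ and costs $0$. An element of $\Lip$ would have $w=0$, hence $u_1(x)+u_2(y)\ge|y-x-\frac12|^{-1}$, a.e.\ on $S$. For large $t$ the set $A=\{x<\frac12: u_1(x)\le t,\ u_2(x+\frac12)\le t\}$ has positive measure, and we would get $|x-x'|\ge1/(2t)$ a.e.\ on $A\times A$. This is impossible, so the supremum is $-\infty$.
\end{example}

\begin{example}[Three marginals]
Let $m_j=2^{-j-1}$ for $j\ge1$. Up to null sets, partition $(0,1)$ into intervals $A_j,B_j$ of length $m_j$. Partition it a second time into an interval $C_0$ of length $\frac12$ and intervals $C_j$ of length $m_j$. Let $\h=\infty$ on the boxes
\[
A_j\times A_j\times C_j,\quad B_j\times B_j\times C_0,\quad A_j\times B_j\times C_{j-1},\quad B_j\times A_j\times C_{j-1}
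\]
for $j\ge1$, except that in $A_1\times A_1\times C_1$ we keep only the part where $x_1<x_2$. Let $\h=0$ elsewhere. Put $c=2^j$ on the last two boxes of index $j$, and $c=0$ elsewhere.

A plan exists. Let $A_1^-$ and $A_1^+$ be the left and right halves of $A_1$, and replace the first, third and fourth boxes of index $1$ by
\[
A_1^-\times A_1^+\times C_1,\qquad A_1^+\times B_1\times C_0,\qquad B_1\times A_1^-\times C_0.
\]
Then spread mass $m_j/2$ uniformly over each of the four boxes of index $j$.

Every plan has infinite cost. The first two marginals force the two costly boxes of index $j$ to carry the same mass $t_j$, and $A_j\times A_j\times C_j$ to carry $m_j-t_j$. The third marginal on $C_j$ then gives $t_j=2t_{j+1}$. As in the model problem, $t_1=0$ is impossible. The cost is therefore $\sum_j2^{j+1}t_j=\infty$.

The dual value is nevertheless $0$. To see this, spread mass $m_j$ uniformly over each of the first two boxes of index $j$, except that on $A_1\times A_1\times C_1$ we use a rescaled copy of $p_n(x_1,x_2)$. Then apply \eqref{sub}.
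\end{example}

\section{Proof of the duality theorem}\label{S3}

We begin with two normalizations. Pick $(u^0,w^0)\in\Lip$. Replacing $c$ by $c+\sum_iu_i^0$ and $u$ by $u-u^0$ shifts $I_c$ and $J$ by the same constant. The new cost is at least $w^0$, so we may assume
\begin{equation}\label{neg}
\lla c_-\h\rra<\infty .
\end{equation}

Next, all plans vanish a.e.\ outside $X'=\prod_i\{f_i>0\}$. Given bounded functions $u_i$ on $\{f_i>0\}$, extend them by a large constant $t$, and put $w=-(c+\sum_iu_i)_-$ off $X'$. By \eqref{neg} and dominated convergence, the contribution of $X\setminus X'$ to $J$ vanishes as $t\to\infty$. It therefore suffices to prove the theorem, with bounded $u_i$, on $X'$. There we replace $dx_i$ by $\mu_i=f_i\,dx_i$ and divide $h$ and $\h$ by $f_1\cdots f_N$.

From now on, then, each $(X_i,\mu_i)$ is a probability space, $f_i=1$, the brackets $\lla\,\cdot\,\rra$ refer to $\mu=\mu_1\otimes\dots\otimes\mu_N$, and \eqref{neg} holds. Set
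\[
D:=\sup\{J(u,w):(u,w)\in\Lip,\ u\mbox{ bounded}\}\in(-\infty,\infty].
\]
Theorem \ref{T1} follows by combining three propositions.

\begin{prop}\label{P1}
For all $h\in\Gamma$ and $(u,w)\in\Lip$ we have $I_c(h)\ge J(u,w)$.
\end{prop}

\begin{prop}\label{P2}
If some plan has finite cost, then $\inf_\Gamma I_c\le D$.
\end{prop}

\begin{prop}\label{P3}
If $N=2$, $\Gamma\ne\emptyset$ and $D<\infty$, then some plan has finite cost.
\end{prop}

\begin{proof}[Proof of Proposition \ref{P1}]
Integrate $c\ge w-\sum_iu_i$ against $h$ and use $wh\ge w\h$.
\end{proof}

For the other two propositions we treat all marginals at once. Let $Z$ be the disjoint union of the $X_i$, with the measure $\rho$ that equals $\mu_i$ on $X_i$. For $p\in L^1(\mu)$, let $Mp\in L^1(\rho)$ be the function whose restriction to $X_i$ is the $i$th marginal of $p$. Thus $\|Mp\|_1\le N\|p\|_1$, with equality for $p\ge0$, and the marginal constraints read $Mh=1$. For $B\subset Z$ let $\widehat B:=\{x\in X: x_i\in B\mbox{ for some }i\}$. Then
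\begin{equation}\label{hat}
\lla p\chi_{\widehat B}\rra\le\int_BMp\,d\rho\qquad\mbox{for }p\ge0 .
\end{equation}
Finally, let
\[
\cP:=\{p\in L^1(\mu):0\le p\le\h,\ cp\in L^1(\mu)\}.
\]
A sequence $p_n\in\cP$ is \emph{almost feasible} if $Mp_n\to1$ in $L^1(\rho)$.

\medskip

We first penalize the marginal constraints, as in \cite{KMS} but with the $L^1$ norm. This step is standard convex analysis and corresponds to the relaxed duality of \cite{BLS}.

\begin{lemma}[Penalization]\label{L1}
Let $\Phi:\cP\to\R$ be convex and bounded below, and let $\tau\in\R$. Suppose that
\begin{equation}\label{lag}
\inf_{p\in\cP}\Big\{\Phi(p)+\int u\,(Mp-1)\,d\rho\Big\}\le\tau\qquad\mbox{for all }u\in L^\infty(\rho).
\end{equation}
Then some almost feasible sequence satisfies $\limsup\Phi(p_n)\le\tau$. If $D<\infty$, this applies to $\Phi=I_c$ and $\tau=D$.
\end{lemma}

\begin{proof}
The function $V_\eps(b):=\inf_{p\in\cP}\{\Phi(p)+\frac1\eps\|Mp-b\|_1\}$ is finite, convex and Lipschitz on $L^1(\rho)$. It therefore has a subgradient $-u\in L^\infty(\rho)$ at $b=1$. For $p\in\cP$ we get
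\[
\Phi(p)\ge V_\eps(Mp)\ge V_\eps(1)-\int u\,(Mp-1)\,d\rho ,
\]
so $V_\eps(1)\le\tau$. Choose $p_\eps\in\cP$ with $\Phi(p_\eps)+\frac1\eps\|Mp_\eps-1\|_1\le\tau+\eps$. Since $\Phi$ is bounded below, $\|Mp_\eps-1\|_1=O(\eps)$, which proves the first claim.

The functional $I_c$ is bounded below by \eqref{neg}. Given $u\in L^\infty(\rho)$, put $w=-(c+\sum_iu(x_i))_-$ and test with $p=\min\{\h,n\}\chi_{\{w<0\}}\in\cP$. By monotone convergence, the infimum in \eqref{lag} is at most $-\int u\,d\rho+\lla w\h\rra$. This is either $-\infty$ or a value $J(u,w)\le D$.
\end{proof}

Part of the mass of an almost feasible sequence may concentrate. To record its marginals and its cost, let $\cK$ be the set of pairs $(b,\gamma)\in L^1(\rho)\times[0,\infty)$ for which there are integrable functions $0\le s_n\le\h$ with
\begin{equation}\label{cone}
\mu(s_n>0)\to0,\qquad Ms_n\to b\ \mbox{ in }L^1(\rho),\qquad\limsup\lla c_+s_n\rra\le\gamma .
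\end{equation}
Note that $b\ge0$ and that $b$ has the same integral over each $X_i$.

\begin{lemma}[Concentrating mass needs little capacity]\label{L2}
\mbox{}
\begin{itemize}
\item[(a)] $\cK$ is a closed convex cone.
\item[(b)] $\cK$ is unchanged if \eqref{cone} only requires $Ms_n\to b$ weakly in $L^1(\rho)$.
\item[(c)] Given $(b,\gamma)\in\cK$, $a\in\cP$ and $t\in(0,1]$, the sequence in \eqref{cone} can be chosen with $s_n\le t(\h-a)$ and $Ms_n\le b$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $\cK$ is closed by a diagonal argument, and it is stable under multiplication by numbers in $[0,1]$. It remains to treat sums. Let $s_n$ and $s_n'$ correspond to two elements of $\cK$. After passing to a subsequence of $s_n'$, we have $\lla s_n\chi_{\{s'_n>0\}}\rra\le1/n$. Then $s_n\chi_{\{s_n'=0\}}+s_n'\le\h$ satisfies \eqref{cone} for the sum.

(b) Pass to a subsequence with $\sum_n\mu(s_n>0)<\infty$. By Mazur's lemma, suitable finite convex combinations of $s_n,s_{n+1},\dots$ satisfy \eqref{cone}.

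(c) By (a), there is a sequence $s_n'$ corresponding to $(b/t,\gamma/t)$. Put $s_n''=t(s_n'-a)_+\le t(\h-a)$. Since $0\le ts_n'-s_n''\le a\chi_{\{s'_n>0\}}$, the sequence $s_n''$ satisfies \eqref{cone} for $(b,\gamma)$. Now let $\lambda_n=\min\{1,b/Ms_n''\}$, with $\lambda_n=1$ where $Ms_n''=0$, and put $s_n(x)=s_n''(x)\prod_i\lambda_n(x_i)$. Then $Ms_n\le b$. The inequality $1-\prod_i\lambda_n(x_i)\le\sum_i(1-\lambda_n(x_i))$ gives $\|s_n-s_n''\|_1\le\|(Ms_n''-b)_+\|_1\to0$.
\end{proof}

We call $(a,\gamma)$ a \emph{generalized plan} if $a\in\cP$ and $(1-Ma,\gamma)\in\cK$. Its \emph{cost} is $I_c(a)+\gamma$. Generalized plans form a convex set, which contains $(h,0)$ for every plan $h$ of finite cost.

The next lemma is a splitting in the manner of Kadec and Pe\l czy\'nski \cite{KP}. It uses the theorem of Koml\'os \cite{Ko}: every bounded sequence in $L^1(\mu)$ has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function.

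\begin{lemma}[Extracting a generalized plan]\label{L3}
Let $p_n$ be almost feasible with $\limsup I_c(p_n)\le\tau<\infty$. Then there is a generalized plan $(a,\gamma)$ of cost $\tau$ such that $a$ is the a.e.\ limit of the Ces\`aro means of a subsequence.
\end{lemma}

\begin{proof}
Since $\lla p_n\rra\to1$, Koml\'os' theorem applies. The Ces\`aro means satisfy the same hypotheses as $p_n$, so we may assume $p_n\to a$ a.e. By \eqref{neg} and Fatou's lemma, $a\in\cP$. Put $s_n=(p_n-a-1)_+$. Then $\mu(s_n>0)\to0$, and $p_n-s_n=\min\{p_n,a+1\}$ tends to $a$ a.e.\ and in $L^1$. Hence $Ms_n\to1-Ma$ in $L^1$. Using \eqref{neg} again, we have $\liminf I_c(p_n-s_n)\ge I_c(a)$ and $\lla c_-s_n\rra\to0$. Thus $\limsup\lla c_+s_n\rra\le\gamma:=\tau-I_c(a)$.
\end{proof}

We now turn the concentrated mass back into a density. The first step is the tapering of Section \ref{S2}. We average cut-offs over nested layers, as in De Giorgi's slicing argument \cite{DG}. Here the layers are generated by the densities themselves.

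\begin{lemma}[Tapering]\label{L4}
For each $\eta\in(0,1)$ there is $\kappa=\kappa(N,\eta)$ with the following property. If $s,s'\ge0$ satisfy $Ms\le1$ and $Ms'\le1$, then some measurable $\zeta:X\to[0,1]$ satisfies
\[
\|M(\zeta(s-s'))\|_\infty\le\eta\quad\mbox{and}\quad\lla(1-\zeta)s'\rra\le\kappa\|Ms-Ms'\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\omega=\eta/3$ and fix an integer $L\ge1/\omega$. Define
\[
B_1=\{|Ms-Ms'|>\omega\},\qquad B_{j+1}=B_j\cup\{M((s+s')\chi_{\widehat B_j})>\omega\}.
\]
Chebyshev's inequality and \eqref{hat} give
\[
\rho(B_1)\le\omega^{-1}\|Ms-Ms'\|_1,\qquad\rho(B_{j+1})\le(1+2N/\omega)\rho(B_j).
\]
Let $\zeta_j=1-\chi_{\widehat B_j}$ and $e_j=M(\zeta_j(s-s'))$. Then $|e_j|\le1$ a.e., and $e_j=0$ on $B_j$. Outside $B_{j+1}$ we have
\[
|e_j|\le|Ms-Ms'|+M((s+s')\chi_{\widehat B_j})\le2\omega .
\]
Put $\zeta=\frac1L\sum_{j=1}^L\zeta_j$. Each point lies in at most one of the layers $B_{j+1}\setminus B_j$, so $|M(\zeta(s-s'))|\le2\omega+1/L\le\eta$. Finally $1-\zeta\le\chi_{\widehat B_L}$, so $\lla(1-\zeta)s'\rra\le\rho(B_L)$ by \eqref{hat}. We may take $\kappa=\omega^{-1}(1+2N/\omega)^L$.
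\end{proof}

\begin{lemma}[Uniform approximation of the marginals]\label{L5}
Let $(b,\gamma)\in\cK$ with $b\le1$, let $a\in\cP$ and let $\eta\in(0,1)$. Then there is an integrable $s$ with
\begin{equation}\label{unif}
0\le s\le\eta(\h-a),\qquad\|Ms-b\|_\infty\le\eta,\qquad\lla c_+s\rra\le\gamma+\eta,
\end{equation}
such that $Ms-b$ vanishes a.e.\ on $\{b=0\}$ and has integral zero over each $X_i$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We find $\sigma$ and $(b',\gamma')\in\cK$ with
\begin{equation}\label{step}
\begin{gathered}
0\le\sigma\le\eta(\h-a),\qquad M\sigma\le b,\qquad b'\le b,\qquad\|b'\|_1\le\eta,\\
\|M\sigma+b'-b\|_\infty\le\eta,\qquad\lla c_+\sigma\rra+\gamma'\le\gamma+\eta .
\end{gathered}
\end{equation}
As $\cK$ is closed, we may assume that $\gamma$ is the least number with $(b,\gamma)\in\cK$. Closedness then also gives $\delta\in(0,\eta)$ such that
\begin{equation}\label{lsc}
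(\tilde b,\tilde\gamma)\in\cK\ \mbox{ and }\ \|\tilde b-b\|_1\le\delta\quad\Longrightarrow\quad\tilde\gamma\ge\gamma-\eta/2 .
\end{equation}
Take $s_n$ from Lemma \ref{L2}(c) with $t=\eta$, and $\kappa$ from Lemma \ref{L4}. Fix $m$ so large that
\[
N\kappa\|Ms_m-b\|_1\le\delta\quad\mbox{and}\quad\lla c_+s_m\rra\le\gamma+\eta/2.
\]
Let $\zeta_n$ be the function that Lemma \ref{L4} assigns to $s=s_m$ and $s'=s_n$. The functions $\zeta_n$ and $M((1-\zeta_n)s_n)$ take values in $[0,1]$. Along a subsequence they converge weakly in $L^2$ to limits $\zeta$ and $b'$, and $\lla c_+(1-\zeta_n)s_n\rra$ converges to some $\gamma'$. We have $0\le\zeta\le1$, $0\le b'\le b$ and
\[
\|b'\|_1=N\lim\lla(1-\zeta_n)s_n\rra\le N\kappa\|Ms_m-b\|_1\le\delta .
\]
Lemma \ref{L2}(b), applied to $(1-\zeta_n)s_n$ and to $\zeta_ns_n$, shows that $(b',\gamma')$ and $(b-b',\gamma-\gamma')$ both lie in $\cK$. Hence $\gamma'\le\eta/2$ by \eqref{lsc}.

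Put $\sigma=\zeta s_m$. The functions
\[
M(\zeta_n(s_m-s_n))=M(\zeta_ns_m)+M((1-\zeta_n)s_n)-Ms_n
\]
are bounded by $\eta$ in absolute value and converge weakly in $L^1$ to $M\sigma+b'-b$. This proves \eqref{step}.

\emph{Step 2.} Start from $(b_0,\gamma_0)=(b,\gamma)$. For $j\ge1$, apply Step 1 to $(b_{j-1},\gamma_{j-1})$ with $2^{-j}\eta$ in place of $\eta$, and call the result $\sigma_j$ and $(b_j,\gamma_j)$. Summing \eqref{step} gives
\[
\Big\|\sum_{j=1}^nM\sigma_j+b_n-b\Big\|_\infty\le\eta,\qquad\sum_{j=1}^n\lla c_+\sigma_j\rra\le\gamma+\eta .
\]
Since $b_n\downarrow0$ a.e., the function $s=\sum_j\sigma_j$ satisfies \eqref{unif}. Since $M\sigma_j\le b$ for all $j$, we have $Ms=0$ a.e.\ on $\{b=0\}$.

\emph{Step 3.} It remains to adjust the mass. Let $\beta$ be the common integral of $b$ over the $X_i$. If $\beta=0$, take $s=0$. Otherwise carry out Step 2 with a smaller parameter $\eta'$, and multiply the resulting $s$ by $\beta/\lla s\rra$. This factor tends to $1$ as $\eta'\downarrow0$, so \eqref{unif} holds for small $\eta'$.
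\end{proof}

Uniformly small errors can be removed exactly. We use an averaged form of the exchange of mass between the four corners of a rectangle, a perturbation used in \cite{KM13} to identify extreme plans.

\begin{lemma}[Exact correction]\label{L6}
Let $0\le k\in L^1(\mu)$. Up to a null set, $\{Mk>0\}$ has a countable partition into cells $Z_j$ of positive measure, each contained in one $X_i$, and there are numbers $\omega_j>0$, with the following property. Suppose $e\in L^1(\rho)$ vanishes outside the cells, and for every $j$
\[
|e|\le\omega_j\ \mbox{ on }Z_j\quad\mbox{and}\quad\int_{Z_j}e\,d\rho=0 .
\]
Then $e=M\xi$ for some $\xi$ with $|\xi|\le k$.
\end{lemma}

\begin{proof}
Replacing $k$ by $\min\{k,1\}$, we may assume $k\le1$. We construct the cells in $X_1$ and, for $e$ supported in $X_1$, a solution with $|\xi|\le k/N$. Doing the same for each factor and adding the solutions proves the lemma.

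Write $x=(z,y)$ with $z\in X_1$ and $y\in Y=X_2\times\dots\times X_N$. The function $k$ is measurable for a product of countably generated sub-$\sigma$-algebras, so its sections $k(z,\cdot)$ lie in a separable subspace of $L^2(Y)$. They are nonzero exactly when $Mk(z)>0$. The nonzero elements of this subspace are covered by countably many open balls with centre $g\ne0$ and radius $\|g\|_2/4$. Two elements of such a ball have inner product at least $\|g\|_2^2/4$. Taking preimages of the balls, making them disjoint and discarding null sets, we obtain cells $Z_j\subset X_1$ and numbers $q_j>0$ with
\[
Q(z,z'):=\int_Yk(z,y)k(z',y)\,dy\ge q_j\qquad\mbox{for }z,z'\in Z_j .
\]
Set $\omega_j=q_j/(2N)$. For $z\in Z_j$ define
\[
\xi(z,y)=\frac1{\mu_1(Z_j)}\int_{Z_j}\frac{e(z)-e(z')}{Q(z,z')}\,k(z,y)\,k(z',y)\,d\mu_1(z'),
\]
and let $\xi(z,y)=0$ if $z$ lies in no cell. Then $|\xi|\le k/N$. Integration in $y$ gives $e(z)$, because $e$ has mean zero on $Z_j$. Integration over $z\in Z_j$ gives $0$ for every $y$, because the integrand is antisymmetric in $(z,z')$. Hence all the other marginals of $\xi$ vanish.
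\end{proof}

The last two lemmas combine as follows.

\begin{lemma}[Repairing a generalized plan]\label{L7}
Let $(a,\gamma)$ be a generalized plan and put $k=\min\{a,\h-a\}$. If $Ma=1$ a.e.\ on $\{Mk=0\}$, then
\[
\inf_\Gamma I_c\le I_c(a)+\gamma .
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,\frac12)$, and let $Z_j$ and $\omega_j$ be given by Lemma \ref{L6} for the function $\delta k$. The function $b=1-Ma$ takes values in $[0,1]$ and vanishes a.e.\ outside the cells. Enumerate as $R_1,R_2,\dots$ the boxes in $X$ whose $N$ sides are cells.

We first split $(b,\gamma)$ among the boxes. Take $s_n$ as in \eqref{cone} with $Ms_n\le b$. Along a diagonal subsequence we have, for every $l$,
\[
M(s_n\chi_{R_l})\to b_l\ \mbox{ weakly in }L^2(\rho),\qquad\lla c_+s_n\chi_{R_l}\rra\to\gamma_l .
\]
By Lemma \ref{L2}(b), $(b_l,\gamma_l)\in\cK$. Moreover $b_l\le1$, the function $b_l$ vanishes outside the sides of $R_l$, and $\sum_l\gamma_l\le\gamma$. By \eqref{hat}, the mass of $s_n$ outside the finitely many boxes with sides among $Z_1,\dots,Z_m$ is at most $\int_{Z\setminus(Z_1\cup\dots\cup Z_m)}b\,d\rho$. This bound is independent of $n$ and tends to $0$ as the cells are exhausted. Hence $\sum_lb_l=b$.

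Apply Lemma \ref{L5} to $(b_l,\gamma_l)$ and $a$ with
\[
\eta_l=2^{-l}\min\big(\{\delta\}\cup\{\omega_j:Z_j\mbox{ is a side of }R_l\}\big),
\]
and call the result $s^l$. Then $s=\sum_ls^l$ satisfies $0\le s\le\delta(\h-a)$ and $\lla c_+s\rra\le\gamma+\delta$. The error $Ms^l-b_l$ is supported on the sides of $R_l$. There is exactly one side in each $X_i$, so this error has integral zero over every cell. Consequently $e=Ms-b=\sum_l(Ms^l-b_l)$ satisfies the hypotheses of Lemma \ref{L6}, and $e=M\xi$ with $|\xi|\le\delta k$.

Put $h=a+s-\xi$. Then $Mh=Ma+b=1$ and
\[
0\le(1-\delta)a\le h\le a+2\delta(\h-a)\le\h ,
\]
so $h\in\Gamma$. Its cost is at most $I_c(a)+\gamma+\delta+\delta\lla|c|a\rra$. Let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $h$ be a plan of finite cost. Then $D<\infty$ by Proposition \ref{P1}. Lemmas \ref{L1} and \ref{L3} give a generalized plan $(a,\gamma)$ of cost $D$. For $t\in(0,1)$ put $a_t=(1-t)a+th$, so that $(a_t,(1-t)\gamma)$ is a generalized plan. Wherever $k=\min\{a_t,\h-a_t\}$ vanishes we have $a=h=a_t$. Hence $Ma_t=Mh=1$ a.e.\ on $\{Mk=0\}$. Lemma \ref{L7} yields
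\[
\inf_\Gamma I_c\le(1-t)D+tI_c(h),
\]
and we let $t\downarrow0$.
\end{proof}

If $h$ has infinite cost, it cannot be mixed in directly. For two marginals it can instead be approximated by generalized plans. This is the only place where $N=2$ is used.

\begin{lemma}[Generalized plans with little concentration]\label{L8}
Under the hypotheses of Proposition \ref{P3}, for each $\eta>0$ there is a generalized plan $(a,\gamma)$ with $\|1-Ma\|_1\le6\eta$.
\end{lemma}

\begin{proof}
Fix $h\in\Gamma$. By Lemma \ref{L1} and \eqref{neg}, there is an almost feasible sequence $q_n$ with $\Lambda:=\sup_n\lla|c|q_n\rra<\infty$. Choose an integer $K\ge2$ such that $\lla h\chi_E\rra\le\eta$ whenever $\mu(E)\le1/K$. Then choose $L>0$ such that $G=\{|c|>L\}$ satisfies
\begin{equation}\label{tail}
(2K+1)\big(\lla h\chi_G\rra+\Lambda/L\big)\le\eta .
\end{equation}
We claim that \eqref{lag} holds with $\tau=3\eta$ for
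\[
\Phi(p)=\frac\eta{L+\Lambda}\lla|c|p\rra+\lla(h-p)_+\rra .
\]

Let $u=(u_1,u_2)$ be bounded and put $r(x,y)=u_1(x)+u_2(y)$. Choose quantiles $t_1\le\dots\le t_{K-1}$ of $u_1$, so that $u_1$ lies in each component of $\R\setminus\{t_1,\dots,t_{K-1}\}$ with $\mu_1$-probability at most $1/K$. Let $E$ be the set of $(x,y)$ for which the closed interval with endpoints $u_1(x)$ and $-u_2(y)$ contains no $t_j$. By Fubini's theorem, $\mu(E)\le1/K$. Let $F(t)$ be the length of $(-\infty,t]\cap\bigcup_j[t_j-1,t_j+1]$, and put
\[
r'(x,y)=F(u_1(x))-F(-u_2(y)).
\]
Then $r'$ lies between $0$ and $r$, and $|r'|\le2K$. Outside $E$ we have $|r'|\ge\min\{1,|r|\}$, and therefore
\begin{equation}\label{one}
|r'|\ge1\quad\mbox{on }\{r\ne r'\}\setminus E .
\end{equation}

Write $d=q_n-h$ and $H=\{rd<0,\ r\ne r'\}$. Let $p=q_n$ on $G\cup H$ and $p=h$ elsewhere. Then $p\in\cP$ and $\lla|c|p\rra\le L+\Lambda$. Since $Mh=1$, and since $(r-r')d\ge0$ outside $H$,
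\begin{align*}
\Phi(p)+\int u\,(Mp-1)\,d\rho&\le\eta+\lla(rd+d_-)\chi_{G\cup H}\rra\\
&\le\eta+\lla(r-r')d\rra+\lla(r'd+d_-)\chi_{G\cup H}\rra .
\end{align*}
The middle term tends to $0$ as $n\to\infty$, because $r-r'$ is a sum of bounded functions of one variable and $Md\to0$ in $L^1$. We split the last term into three parts.
\begin{itemize}
\item On $G$ the integrand is at most $(2K+1)(h+q_n)$. This contributes at most $\eta$, by \eqref{tail}.
\item On $(H\cap E)\setminus G$ we have $r'd\le0$ and $d_-\le h$. This contributes at most $\eta$, by the choice of $K$.
\item On $H\setminus(E\cup G)$ we have $r'd\le-|d|$ by \eqref{one}, so the integrand is nonpositive.
\end{itemize}
This proves the claim.

Lemma \ref{L1} now gives an almost feasible sequence with $\limsup\Phi(p_n)\le3\eta$. Its costs are bounded, so Lemma \ref{L3} gives a generalized plan $(a,\gamma)$. By convexity and dominated convergence, $\lla(h-a)_+\rra\le3\eta$, so $\lla a\rra\ge1-3\eta$. As $Ma\le1$, we conclude that $\|1-Ma\|_1=2(1-\lla a\rra)\le6\eta$.
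\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
By Lemma \ref{L8} there are generalized plans $(a_j,\gamma_j)$ with $Ma_j\to1$ a.e. Choose weights $\lambda_j>0$ with
\[
\sum_j\lambda_j=1\quad\mbox{and}\quad\sum_j\lambda_j\big(\lla|c|a_j\rra+\gamma_j\big)<\infty .
\]
Since $\cK$ is a closed convex cone, $(a,\gamma)=\sum_j\lambda_j(a_j,\gamma_j)$ is a generalized plan. Wherever $k=\min\{a,\h-a\}$ vanishes, all the $a_j$ equal $a$. So, a.e.\ on $\{Mk=0\}$, we have $Ma=Ma_j$ for every $j$, and hence $Ma=1$. Lemma \ref{L7} gives $\inf_\Gamma I_c\le I_c(a)+\gamma<\infty$.
\end{proof}

\end{document}
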